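\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,esint,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\id}{\mathrm{id}}
\newcommand{\dwm}{d_{\mathrm{WM}}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\ran}{ran}

\begin{document}

\title{Wasserstein Covariance Operators of Finite Rank\\ and the Rigidity of Latent Geometry Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Wasserstein Mahalanobis distance of Wang, Li and Moosm\"uller uses the pseudo-inverse of a covariance operator of optimal transport displacement fields. For the $n$-parameter family $f_\sharp\mathcal N(m,\Sigma)$, one might expect this operator to have rank $n$. We ask what its rank is.

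For a smooth bi-Lipschitz $f$, we show that the rank stays bounded at every base point, as neighbors are added, exactly when $f$ is a rotated post-nonlinear mixture whose components are linear functions plus finitely many sinusoids. With $N$ sinusoids the rank is $n+2N$. For every other such $f$, and every base point outside one hyperplane, $K$ random neighbors give rank $K$, and the mean squared distance over the neighborhood diverges as $K\to\infty$. Rank $n$ occurs only for affine maps, and the rank never stabilizes at $n+1$. Thus the exactness of the distance for affine maps has a converse, and truncating the spectrum is necessary for every other map. The main step uses the Ax--Schanuel theorem to show that finite rank forces the transport maps to preserve latent spheres and latent volume.

\emph{Keywords: Mahalanobis distance, Wasserstein distance, covariance operator, post-nonlinear mixture, rigidity}

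\emph{MSC: 49Q22, 62H25, 35J96}
\end{abstract}

\tableofcontents

\section{Introduction}

A local Mahalanobis distance measures a displacement against the covariance of the displacements to nearby data points. Singer and Coifman \cite{SC} showed that this normalization undoes an unknown smooth change of variables $f$. If the neighbors of each observation are the images of a uniform sample from a small latent ball, then the distance is, to leading order, a multiple of the latent Euclidean distance. For a diffeomorphism of $\R^n$ the covariance is an invertible $n\times n$ matrix, so its rank needs no discussion.

Wang, Li and Moosm\"uller \cite{WLM} recently carried this construction over to data that are probability measures. Their displacements are optimal transport displacement fields, and their model is the family
\[
\mu_m=f_\sharp\mathcal N(m,\Sigma),\qquad m\in\R^n .
\]
They prove that the resulting distance $\dwm$ agrees with the classical one when $f$ is affine, and they treat a general $f$ as a perturbation of its linearization. The perturbation argument assumes that linearizing does not change the rank of the covariance operator \cite[footnote in Appendix A.8]{WLM}, and their algorithm keeps only $n$ eigenvalues. However, the operator acts on an infinite-dimensional space, and whitening gives every direction in its range the same weight, however small the eigenvalue. We therefore ask:

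\emph{For which transformations $f$ does the Wasserstein covariance operator have rank $n$, and for which does its rank at least stay bounded as neighbors are added?}

We first show that the rank tends to a number $r(m)\in\mathbb N\cup\{\infty\}$ that does not depend on the size of the neighborhood. This number is also the limiting mean, over the neighborhood, of the quadratic form from which $\dwm^2$ is built. Recovery of the latent distance requires that mean to be $n$. Informally, our main result says that for smooth bi-Lipschitz $f$,
\begin{equation}\label{eq:informal}
r<\infty\quad\Longleftrightarrow\quad
f(x)=P\begin{pmatrix}f_1(\ell_1\cdot x)\\ \vdots\\ f_n(\ell_n\cdot x)\end{pmatrix},
\qquad f_j(t)=t+\text{trigonometric polynomial},
\end{equation}
with $P$ orthogonal. In that case $r=n+2N$, where $N$ counts the sinusoids. Up to the factor $P$, these maps are post-nonlinear mixtures, a model familiar from independent component analysis \cite{TJ}. The answer is the same for every covariance $\Sigma$.

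The difficulty is that for $n\ge2$ the transport maps are not known. The obvious candidate $y\mapsto f(f^{-1}(y)+h)$ pushes $\mu_m$ to $\mu_{m+h}$, but the optimal map differs from it by an unknown rearrangement of the latent Gaussian. We show that finite rank forces this rearrangement to be trivial. Finite rank places the rearrangement in a finitely generated field of functions of $h$, while the Gaussian density brings an exponential into its Jacobian equation. By the theorem of Ax \cite{Ax}, these facts are compatible only if the rearrangement preserves spheres and volume. A Liouville theorem then compares different base points and removes the remaining freedom.

The covariance operator comes from \cite{HMST}, where its leading eigenvectors are used to recover tangent spaces. For a given submanifold of Euclidean space, Malik, Shen, Wu and Wu \cite{MSWW} showed that inverting too many eigenvalues can corrupt a local Mahalanobis distance. The reading of such quadratic forms as reciprocal Christoffel functions is also known \cite{LP}. Neither fact determines the span of a family of transport maps. Closest to \eqref{eq:informal} is the work on compatibility in linearized optimal transport \cite{ALR,KKCM}, in particular the coordinatewise maps of \cite{KKCM}. That work starts from the hypothesis that certain compositions of maps are optimal. Our last step uses its commuting-Jacobian argument, and our main task is to derive such a hypothesis from finite rank alone. For $n=1$ the obvious candidate is always optimal, and \eqref{eq:informal} reduces to the classical description of finite-dimensional translation-invariant spaces \cite{AK}.

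Section~\ref{sec:prelim} recalls the background, and Section~\ref{sec:rank} relates the rank to the distance. Section~\ref{sec:main} contains the classification, and Section~\ref{sec:examples} gives examples. The longer proofs are in Appendix~\ref{app:proofs}, and the auxiliary results they use are in Appendix~\ref{app:add}.

\section{Preliminaries}\label{sec:prelim}

We write $|\cdot|$ for the Euclidean norm, $J_f$ for the Jacobian matrix, $B_\rho=B(0,\rho)$ for a ball, and $\fint$ for a Lebesgue average.

\subsection{Optimal transport maps}

Let $\alpha,\beta\in\mathcal P_2(\R^n)$, with $\alpha$ absolutely continuous. We use three facts about the optimal map for the quadratic cost.
\begin{enumerate}[label=(T\arabic*)]
\item It is the unique gradient of a convex function that pushes $\alpha$ to $\beta$ \cite[Theorem 2.12]{V03}.
\item If $\alpha$ and $\beta$ have smooth positive densities on $\R^n$, it is a smooth diffeomorphism of $\R^n$ \cite[Theorem 1]{CF}. Its Jacobian is then symmetric positive definite.
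\item The optimal plan depends weakly continuously on $(\alpha,\beta)$ in $W_2$. For fixed $\alpha$, the optimal map depends continuously on $\beta$ in $L^2(\alpha)$. This is \cite[Theorem 5.20 and Corollary 5.23]{V09} together with convergence of the second moments.
\end{enumerate}

\subsection{The Wasserstein Mahalanobis distance}

The following assumption is in force throughout. It is weaker than \cite[Assumption 1]{WLM}.

\begin{assumption}\label{ass}
The matrix $\Sigma$ is positive definite, and $f:\R^n\to\R^n$ is a smooth diffeomorphism that is Lipschitz with constant $L$.
\end{assumption}

Each $\mu_m$ then has a smooth positive density, and $W_2(\mu_m,\mu_{m'})\le L|m-m'|$. Let $T_m^{m'}$ be the optimal map from $\mu_m$ to $\mu_{m'}$, let $g_m^{m'}=T_m^{m'}-\id$, and let $\langle\cdot,\cdot\rangle_m$ be the inner product of $L^2(\mu_m;\R^n)$. By (T2) and (T3), $T_m^{m'}(y)$ is a Borel function of $(m,m',y)$.

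Fix $\delta>0$. The neighbors of $\mu_m$ are $\mu_{m+h_1},\dots,\mu_{m+h_K}$, where $h_1,h_2,\dots$ are independent and uniform in $B_\delta$. Following \cite{WLM}, put
\[
F_m=\frac1K\sum_{i=1}^K g_m^{m+h_i}\langle g_m^{m+h_i},\cdot\rangle_m,
\qquad
q_m(h)=\langle g_m^{m+h},F_m^\dagger g_m^{m+h}\rangle_m ,
\]
where $\dagger$ denotes the Moore--Penrose inverse, and
\[
\dwm^2(\mu_m,\mu_{m+h})=\tfrac12\bigl(q_m(h)+q_{m+h}(-h)\bigr).
\]
The joint law of the samples at different base points will play no role. Completing the square gives
\begin{equation}\label{eq:var}
q_m(h)=\max_{v\in\ran F_m}\bigl(2\langle v,g_m^{m+h}\rangle_m-\langle v,F_mv\rangle_m\bigr).
\end{equation}

\section{The rank of the covariance operator}\label{sec:rank}

\begin{definition}[Transport rank]
Let $V_m$ be the linear span of the fields $g_m^{m'}$, $m'\in\R^n$. The \emph{transport rank} at $m$ is $r(m)=\dim V_m$.
\end{definition}

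This definition uses the whole family, whereas $F_m$ sees only a small neighborhood. The next lemma shows that this makes no difference.

\begin{lemma}\label{lem:cont}
Let $U\subseteq V_m$ be a finite-dimensional subspace. If $\{h:g_m^{m+h}\in U\}$ has positive Lebesgue measure, then $U=V_m$, and $h\mapsto g_m^{m+h}$ is a real-analytic map from $\R^n$ to $U$.
\end{lemma}
\begin{proof}
Locally, a field in $U$ is determined by finitely many values of the characteristic function of its target measure, and these values are analytic in $h$. The full argument is in Appendix~\ref{pf:cont}.
\end{proof}

\begin{proposition}\label{prop:rank}
Fix $m$ and $\delta>0$. Almost surely,
\[
\rank F_m=\min\{K,r(m)\}\quad\text{for all }K,
\qquad
\lim_{K\to\infty}\fint_{B_\delta}q_m(h)\,dh=r(m).
\]
If $r(m)<\infty$, then almost surely $q_m\to\sum_{j}e_j^2$ locally uniformly. Here $e_1,\dots,e_{r(m)}$ is any basis of
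\[
\mathcal E_m=\{h\mapsto\langle v,g_m^{m+h}\rangle_m:\ v\in V_m\}
\]
that is orthonormal for the uniform probability measure on $B_\delta$.
\end{proposition}
\begin{proof}
If the fields sampled so far do not span $V_m$, then by Lemma~\ref{lem:cont} the next one lies outside their span almost surely. This gives the rank.

Fix an integer $s\le r(m)$, and let $U$ be the span of the first $s$ sampled fields. By the law of large numbers, applied conditionally on these fields, the quadratic form $\langle v,F_mv\rangle_m$ on $U$ converges to $\fint_{B_\delta}\langle v,g_m^{m+h}\rangle_m^2\,dh$. The limit is positive definite. Indeed, if it vanishes at $v$, then by continuity $v$ is orthogonal to every sampled field, and hence to $U$. Let $v_1,\dots,v_s$ be a basis of $U$ that is orthonormal for the limit form. The maximum in \eqref{eq:var}, restricted to $U$, converges locally uniformly to $\sum_j\langle v_j,g_m^{m+h}\rangle_m^2$, whose mean over $B_\delta$ is $s$.

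If $r(m)<\infty$, take $s=r(m)$, so that $U=\ran F_m$ for $K\ge s$. Otherwise the restricted maximum is a lower bound for $q_m$ when $K\ge s$, and we let $s\to\infty$.
\end{proof}

\begin{remark}\label{rem:target}
Latent geometry is recovered when $\dwm^2(\mu_m,\mu_{m+h})$ is close to $(n+2)|h|^2/\delta^2$; see \cite{SC,WLM}. The mean of this function over $B_\delta$ is $n$. By Proposition~\ref{prop:rank}, each additional dimension of $V_m$ adds one to the limiting mean of $q_m$, however small $\delta$ is.
\end{remark}

\section{Rigidity results on a Gaussian submanifold}\label{sec:main}

\subsection{Post-nonlinear transformations}

We begin with a class for which the transport maps are explicit.

\begin{definition}\label{def:trig}
We call $f$ a \emph{trigonometric mixture} if
\[
f(x)=P\bigl(f_1(\ell_1\cdot x),\dots,f_n(\ell_n\cdot x)\bigr)^\top,
\qquad
f_j(t)=t+c_j+\sum_{\omega\in\Omega_j}a_{j\omega}\sin(\omega t+\theta_{j\omega}).
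\]
Here $P$ is orthogonal, $\ell_1,\dots,\ell_n$ is a basis of $\R^n$, the sets $\Omega_j\subset(0,\infty)$ are finite, $a_{j\omega}\ne0$, and $f_j'>0$. We write $N=\sum_j\#\Omega_j$.
\end{definition}

The invertible affine maps are the case $N=0$.

\begin{proposition}\label{prop:trig}
For a trigonometric mixture, $r(m)=n+2N$ for all $m$, and
\[
\mathcal E_m=\spn\bigl\{\ell_j\cdot h,\ \sin(\omega\ell_j\cdot h),\ 1-\cos(\omega\ell_j\cdot h):\ 1\le j\le n,\ \omega\in\Omega_j\bigr\}.
\]
As $K\to\infty$, $\dwm^2(\mu_m,\mu_{m+h})$ converges almost surely to the function $\sum_je_j(h)^2$ of Proposition~\ref{prop:rank}. The limit does not depend on $m$, on $\Sigma$, or on the amplitudes $a_{j\omega}$.
\end{proposition}
\begin{proof}
In the coordinates $P^\top y$, the map $y\mapsto f(f^{-1}(y)+h)$ acts on each coordinate by an increasing function. By (T1) it is $T_m^{m+h}$. With $\tau_{j\omega}=\omega\ell_j\cdot x+\theta_{j\omega}$, the $j$th coordinate of $P^\top g_m^{m+h}(f(x))$ is therefore
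\[
\ell_j\cdot h+\sum_{\omega\in\Omega_j}a_{j\omega}\bigl[\sin(\omega\ell_j\cdot h)\cos\tau_{j\omega}-(1-\cos(\omega\ell_j\cdot h))\sin\tau_{j\omega}\bigr].
\]
So $g_m^{m+h}$ is a combination of $n+2N$ linearly independent fields whose coefficients are linearly independent functions of $h$. This gives $r(m)$ and $\mathcal E_m$. The space $\mathcal E_m$ is independent of $m$ and invariant under $h\mapsto-h$, so $q_m(h)$ and $q_{m+h}(-h)$ have the same limit.
\end{proof}

\subsection{General transformations}

Our main result is a converse to Proposition~\ref{prop:trig}.

\begin{theorem}[Main Result]\label{thm:main}
Let Assumption~\ref{ass} hold.
\begin{enumerate}[label=(\roman*)]
\item If $f$ is affine, then $r\equiv n$. Otherwise $r(m)\ge n+2$ for every $m$.
\item If $r(m)<\infty$ for a single $m$, then $\pi(\nabla\cdot\Sigma\nabla)f=0$ for some nonzero polynomial $\pi$. In particular, the Fourier transform of $f$ has compact support.
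\item Suppose that $f^{-1}$ is also Lipschitz. Then $r$ is finite at $n+1$ affinely independent points if and only if $f$ is a trigonometric mixture. In that case $r\equiv n+2N$.
\end{enumerate}
\end{theorem}

The bound in (i) is attained in every dimension, by taking $N=1$. For the distance we obtain the following consequences, to be compared with the value $n$ in Remark~\ref{rem:target}.

\begin{corollary}\label{cor}
Fix $\delta>0$.
\begin{enumerate}[label=(\alph*)]
\item If $f$ is not affine, then for every ball $B$ of radius $\rho>\delta$,
\[
\liminf_{K\to\infty}\fint_B\fint_{B_\delta}\E\,\dwm^2(\mu_m,\mu_{m+h})\,dh\,dm\ \ge\ (1-\delta/\rho)^n\,(n+2).
\]
\item If $f$ is bi-Lipschitz and is not a trigonometric mixture, then for every $m$ outside one affine hyperplane,
\[
\lim_{K\to\infty}\fint_{B_\delta}\E\,\dwm^2(\mu_m,\mu_{m+h})\,dh=\infty .
\]
For these $m$, almost surely $q_m(h_1)=\dots=q_m(h_K)=K$, whatever the lengths $|h_i|$.
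\end{enumerate}
\end{corollary}
\begin{proof}
By Proposition~\ref{prop:rank} and Fatou's lemma, $\liminf_K\fint_{B_\delta}\E q_m\ge r(m)$.

For (a), let $B'$ be the concentric ball of radius $\rho-\delta$. The pairs $(m,m+h)$ in the integral include all pairs at distance less than $\delta$ with either point in $B'$. Hence the unnormalized integral is at least $\int_{B'}\int_{B_\delta}\E q_m(h)\,dh\,dm$. Now apply Theorem~\ref{thm:main}(i) and Fatou's lemma.

For (b), the set $\{r<\infty\}$ lies in a hyperplane by Theorem~\ref{thm:main}(iii), and $\dwm^2\ge q_m/2$. If $r(m)=\infty$, the map $X:c\mapsto\sum_ic_ig_m^{m+h_i}$ on $\R^K$ is almost surely injective. Since $F_m=XX^*/K$, we get $X^*F_m^\dagger X=KI$.
\end{proof}

\begin{remark}
For $K>n$, the equal-rank hypothesis in \cite[Appendix A.8]{WLM} thus fails almost surely unless $f$ is affine. Example~\ref{ex:sin} shows that the estimate of \cite[Theorem 3]{WLM} can fail without it. The affine theorem of \cite{WLM} is not affected. Neither are the numerical experiments there, which use an inverse truncated to rank $n$. Corollary~\ref{cor} shows that truncation, or some other regularization, is an essential part of the method.
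\end{remark}

\begin{remark}
Parts (i) and (ii) need only one base point. We do not know whether one base point suffices in (iii), or whether the Lipschitz bound on $f^{-1}$ can be dropped. One base point does suffice if $J_f$ is periodic with respect to a lattice, because $r$ is then periodic too.
\end{remark}

\subsubsection{Proof of the main result}

Replacing $f$ by $f\circ\Sigma^{1/2}$ and $m$ by $\Sigma^{-1/2}m$ leaves the measures unchanged. It also preserves the hypotheses and the class of trigonometric mixtures. So we assume $\Sigma=I$ from now on, and write $\gamma$ for the standard Gaussian density.

The gap between the optimal map and the obvious candidate is described by
\begin{equation}\label{eq:R}
R(h,z)=f^{-1}\bigl(T_m^{m+h}(f(m+z))\bigr)-m-h .
\end{equation}
For each $h$, the map $R(h,\cdot)$ is an orientation-preserving diffeomorphism that preserves the Gaussian measure. Hence
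\begin{equation}\label{eq:jac}
\det D_zR(h,z)=\exp\Bigl(\frac{|R(h,z)|^2-|z|^2}{2}\Bigr).
\end{equation}
Finite rank forces both sides of this equation to equal one.

\begin{lemma}\label{lem:sphere}
If $r(m)<\infty$, then $|R(h,z)|=|z|$ and $\det D_zR(h,z)=1$ for all $h,z$.
\end{lemma}
\begin{proof}
As functions of $h$, the exponents in \eqref{eq:jac} and their exponentials all lie in one finitely generated field. By Ax's theorem there are only countably many of them, yet they depend continuously on $z$. The full argument is in Appendix~\ref{pf:sphere}.
\end{proof}

Radial averages therefore do not see $R$, and this gives an equation for $f$ itself.

\begin{lemma}\label{lem:band}
If $r(m)<\infty$, then $\pi(\Delta)f=0$ for some nonzero polynomial $\pi$. The map $f$ is real analytic, its Fourier transform has compact support, and each of its derivatives of positive order is bounded.
\end{lemma}
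\begin{proof}
Translate so that $m=0$. By Lemma~\ref{lem:cont}, $g_0^h=\sum_ja_j(h)v_j$, with a basis $(v_j)$ of $V_0$ and real-analytic coefficients $a_j$. Let $\mathcal A$ be the finite-dimensional space of maps $\R^n\to\R^n$ whose components are combinations of $1$ and the $a_j$. For radial $\eta\in C_c^\infty(\R^n)$, Lemma~\ref{lem:sphere} gives
\[
\int f(h+z)\eta(z)\,dz=\int f(h+R(h,z))\eta(z)\,dz=\int T_0^h(f(z))\eta(z)\,dz .
\]
As a function of $h$, the right side lies in $\mathcal A$. Take $\eta=\Delta^k\eta_\varepsilon$, where $\eta_\varepsilon$ is a radial mollifier, and let $\varepsilon\to0$. Since $\mathcal A$ is closed under pointwise limits, $\Delta^kf\in\mathcal A$ for all $k\ge0$.

Thus $f$ is real analytic, and the maps $\Delta^kf$ are linearly dependent, which gives $\pi$. The Fourier transform of the tempered distribution $f$ is supported in the compact set $\{\zeta:\pi(-|\zeta|^2)=0\}$. So $J_f=J_f*\chi$ for a Schwartz function $\chi$, and all derivatives of the bounded function $J_f$ are bounded.
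\end{proof}

A rearrangement could still move points within each sphere. Spheres with different centers rule this out.

\begin{lemma}\label{lem:trans}
Suppose that $f^{-1}$ is Lipschitz and that $r$ is finite at affinely independent points $m_0,\dots,m_n$. Then
\[
T_{m_0}^{m_0+h}(f(x))=f(x+h)\qquad\text{for all }x,h\in\R^n .
\]
\end{lemma}
\begin{proof}
The leading Taylor coefficient of the rearrangement at $m_i$ is a vector field tangent to the spheres about $m_i$. A Liouville theorem shows that these $n+1$ fields coincide, so they vanish. The full argument is in Appendix~\ref{pf:trans}.
\end{proof}

The smallest ranks can be treated at one base point, without a bound on $f^{-1}$.

\begin{lemma}\label{lem:gap}
If $r(m)\le n+1$ for some $m$, then $f$ is affine.
\end{lemma}
\begin{proof}
The constant fields account for $n$ dimensions of $V_m$. A single further dimension would contradict P\'olya's theorem on compositions of entire functions. The full argument is in Appendix~\ref{pf:gap}.
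\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (i) follows from Proposition~\ref{prop:trig} and Lemma~\ref{lem:gap}, and part (ii) is Lemma~\ref{lem:band}. Proposition~\ref{prop:trig} also gives the sufficiency in (iii) and the value of $r$.

For the necessity, differentiate the identity of Lemma~\ref{lem:trans}. By (T2), $J_f(x')J_f(x)^{-1}$ is symmetric positive definite for all $x,x'$. So the matrices $S(x)=J_f(x)J_f(0)^{-1}$ are symmetric positive definite. They commute, because $S(x')S(x)^{-1}$ is symmetric. Choose an orthogonal $P$ such that every $P^\top S(x)P$ is diagonal, and let $\ell_j$ be the $j$th row of $P^\top J_f(0)$. The gradient of the $j$th component of $P^\top f$ is everywhere a positive multiple of $\ell_j$. Hence this component equals $f_j(\ell_j\cdot x)$, where $f_j'$ is bounded above and below by positive constants.

By Lemma~\ref{lem:trans} and the finiteness of $r(m_0)$, the translates of $f_j$ span a finite-dimensional space. This space is closed under differentiation, so $f_j$ solves a linear differential equation with constant coefficients. Thus $f_j'$ is an exponential polynomial. Being bounded on $\R$, it is a trigonometric polynomial, and its constant term is positive. Rescaling $\ell_j$ makes this term equal to one, which gives the form in Definition~\ref{def:trig}.
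\end{proof}

\section{Examples}\label{sec:examples}

\begin{example}[One sinusoid]\label{ex:sin}
Let $n=1$ and $f(x)=x+\epsilon\sin x$, with $0<|\epsilon|<1$. Then $r\equiv3$ and $\mathcal E_m=\spn\{h,\,1-\cos h,\,h-\sin h\}$. In the variable $t=h/\delta$, this space tends to $\spn\{t,t^2,t^3\}$ as $\delta\to0$. By Proposition~\ref{prop:trig},
\[
\lim_{\delta\to0}\lim_{K\to\infty}\dwm^2(\mu_m,\mu_{m+\delta t})=3t^2+5t^4+\tfrac74(5t^3-3t)^2 .
\]
The latent value is $3t^2$. As $t\to0$ the ratio tends to $25/4$, however small $\epsilon$ and $\Sigma$ are.

Now fix $h\ne0$ and let $K\ge3$. In \eqref{eq:var}, use the multiples of the field $v$ that represents $h-\sin h$ in $\mathcal E_m$. Since $|h_i-\sin h_i|\le\delta^3/6$, almost surely
\[
\dwm^2(\mu_m,\mu_{m+h})\ge36\,(h-\sin h)^2\,\delta^{-6}.
\]
On the other hand, $|f(x+h)-f(x)-f'(m)h|\le2|\epsilon h|$. So Assumptions 1--4 of \cite{WLM} hold, with $p=2$, for small $\epsilon$ and large $K$, and \cite[Theorem 3]{WLM} would give the bound $O(\delta^{-2})$.
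\end{example}

\begin{example}[A sinusoidal shear]
Let $f(x_1,x_2)=(x_1,\,x_2+\epsilon\sin x_1)$, with $\epsilon\ne0$. The candidate displacements $f(\cdot+h)-f$ span a space of dimension four. But $J_f(x)J_f(0)^{-1}$ is not symmetric in general, so $f$ is not a trigonometric mixture. Since $f$ is bi-Lipschitz and $J_f$ is periodic, $r\equiv\infty$. Here the infinite rank comes entirely from the rearrangement \eqref{eq:R}.
\end{example}

\begin{example}[A localized nonlinearity]
Suppose that $f$ is affine on some open set but not on $\R^n$. Then $f$ is not real analytic, so $r\equiv\infty$ by Lemma~\ref{lem:band}. This applies to an arbitrarily small bump added to the identity, arbitrarily far from the base point.
\end{example}

\appendix

\section{Proofs}\label{app:proofs}

As explained above, we may take $\Sigma=I$. When there is one base point, we translate it to $0$ and write $T_h=T_0^h$ and $g_h=g_0^h$. The norm $\|\cdot\|$ is that of $L^2(\mu_0)$, and $Z$ is a standard Gaussian vector. We use two elementary facts.
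\begin{enumerate}[label=(F\arabic*)]
\item Every $v\in V_0$ is a smooth gradient field with $\int e^{c|v|}d\mu_0<\infty$ for all $c$. Indeed, $v$ is a finite combination of maps $T_h$, and under $\mu_0$ the variable $|T_h|$ has the law of $|f(h+Z)|\le|f(h)|+L|Z|$.
\item If $\varphi$ has polynomial growth, then $\int\varphi\,d\mu_h=\int\varphi(f(x))\gamma(x-h)\,dx$ extends to an entire function of $h\in\C^n$. If $|\varphi|\le1$, the extension is bounded by $e^{|\operatorname{Im}h|^2/2}$.
\end{enumerate}

\subsection{Proof of Lemma~\ref{lem:cont}}\label{pf:cont}

By (T3), the set $E=\{h:g_h\in U\}$ is closed. Let $E_*\subseteq E$ be the set of points all of whose neighborhoods meet $E$ in positive measure. It is closed and nonempty. We show that each $h_*\in E_*$ lies in an open ball $B\subseteq E$ on which $g_h$ is analytic. Then $E_*$ is also open, so $E_*=\R^n$, and the lemma follows.

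Put $T=T_{h_*}$. Let $\mathcal T$ be the set of functions $\cos(\zeta\cdot y)$ and $\sin(\zeta\cdot y)$, $\zeta\in\R^n$.

\emph{(i) Local coordinates on $U$.} For $\varphi\in\mathcal T$, the function
\[
\Psi_\varphi(v)=\int\varphi(y+v(y))\,d\mu_0(y)
\]
is real analytic on $U$ by (F1). Its differential at $g_{h_*}$ is $v\mapsto\int\nabla\varphi(T)\cdot v\,d\mu_0$. Suppose that all these differentials vanish at some $v=\nabla\phi\in U$. Then the divergence of the finite vector measure $T_\sharp(v\mu_0)$ has zero Fourier transform, so
\[
\int\nabla\varphi(T)\cdot v\,d\mu_0=0\qquad\text{for all }\varphi\in C_c^\infty(\R^n).
\]
Take $\varphi=\chi(\cdot/\rho)\arctan(\phi\circ T^{-1})$, where $0\le\chi\in C_c^\infty$ and $\chi(0)=1$. This gives
\[
\int\chi(T/\rho)\,\frac{v\cdot J_T^{-1}v}{1+\phi^2}\,d\mu_0\le\frac C\rho\int|v|\,d\mu_0 .
\]
Since $J_T$ is positive definite, letting $\rho\to\infty$ and using Fatou's lemma shows that $v=0$. Hence there are $\varphi_1,\dots,\varphi_d\in\mathcal T$, with $d=\dim U$, such that $\Psi=(\Psi_{\varphi_j})_j$ is an analytic diffeomorphism near $g_{h_*}$.

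\emph{(ii) An analytic family of transport maps.} On a small ball $B$ about $h_*$, define
\[
\tilde g_h=\Psi^{-1}\Bigl(\int\varphi_1\,d\mu_h,\dots,\int\varphi_d\,d\mu_h\Bigr)\in U .
\]
This is analytic by (F2). If $B$ is small enough, then $\tilde g_h=g_h$ on $E\cap B$, by the continuity of $g_h$. For each $\varphi\in\mathcal T$, the analytic function $\Psi_\varphi(\tilde g_h)-\int\varphi\,d\mu_h$ vanishes on the set $E\cap B$ of positive measure, and hence on $B$. So $\tilde T_h=\id+\tilde g_h$ pushes $\mu_0$ to $\mu_h$ for all $h\in B$.

\emph{(iii) Optimality.} The Jacobian of $\tilde T_h$ is never singular. Otherwise $\tilde T_h$ would map balls $B(y,\varepsilon)$, of $\mu_0$-mass at least $c\varepsilon^n$, into sets of volume $o(\varepsilon^n)$. This is impossible because the density of $\mu_h$ is locally bounded. For fixed $y$, the Jacobian is symmetric, continuous in $h$, and positive definite at $h_*$. It is therefore positive definite for all $h\in B$. So $\tilde T_h$ is the gradient of a convex function, and $\tilde T_h=T_h$ by (T1). \qed

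\subsection{Proof of Lemma~\ref{lem:sphere}}\label{pf:sphere}

Put $r=r(0)$ and let $v_1,\dots,v_r$ be a basis of $V_0$. By Lemma~\ref{lem:cont},
\[
G(h,z):=T_h(f(z))=f(z)+\sum_{j=1}^r a_j(h)\,v_j(f(z)),
\]
with real-analytic $a_j$. Let $\mathbb K$ be the field generated over $\C$ by the functions $a_j$ and $\partial_ia_j$, inside the fraction field of the complex-valued real-analytic functions on $\R^n$. Its transcendence degree is at most $r(n+1)$.

\emph{(i) The rearrangement has entries in $\mathbb K$.} The density of $\mu_h$ is
\[
p(h,y)=\gamma(f^{-1}(y)-h)\,|\det J_{f^{-1}}(y)| .
\]
Hence $\nabla_h\log p(h,y)=f^{-1}(y)-h$, which equals $R(h,z)$ at $y=G(h,z)$. Put $W=\det D_zG$, which never vanishes. Since $G(h,\cdot)$ pushes the standard Gaussian to $\mu_h$,
\[
\log p(h,G(h,z))=\log\gamma(z)-\log|W(h,z)| .
\]
Differentiating in $z$ and in $h$ gives
\[
(D_zG)^\top\nabla_y\log p=-z-\frac{\nabla_zW}{W},
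\qquad
R+(D_hG)^\top\nabla_y\log p=-\frac{\nabla_hW}{W}.
\]
Eliminating $\nabla_y\log p$, we obtain
\[
R=-\frac{\nabla_hW}{W}+(D_hG)^\top(D_zG)^{-\top}\Bigl(z+\frac{\nabla_zW}{W}\Bigr).
\]
Thus $W$ and the entries of $W^2R$ are polynomials in the $a_j$ and $\partial_ia_j$, with coefficients that are smooth in $z$. It follows that, for every $z$, the entries of $R(\cdot,z)$ and of $D_zR(\cdot,z)$ are real analytic and lie in $\mathbb K$.

\emph{(ii) Countability.} Put $\phi_z(h)=(|R(h,z)|^2-|z|^2)/2$. Then $\phi_z\in\mathbb K$ by step (i), and $e^{\phi_z}\in\mathbb K$ by \eqref{eq:jac}. Also $\phi_z(0)=0$, because $R(0,z)=z$. Apply Theorem~\ref{thm:ax} to the Taylor series at $h=0$. It shows that at most $r(n+1)$ of the functions $\phi_z$ can be linearly independent over $\mathbb Q$. So $\{\phi_z:z\in\R^n\}$ lies in a finite-dimensional vector space over $\mathbb Q$, and is countable.

For fixed $h$, the continuous function $z\mapsto\phi_z(h)$ therefore takes countably many values, so it is constant. Its Gaussian mean is zero, since $R(h,Z)$ and $Z$ have the same law. Hence $\phi_z(h)=0$ for all $z$ and $h$, and \eqref{eq:jac} gives $\det D_zR=1$. \qed

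\subsection{Proof of Lemma~\ref{lem:trans}}\label{pf:trans}

Fix $e\in\R^n$. For $i=0,\dots,n$, put
\[
Q_i(t,x)=f^{-1}\bigl(T_{m_i}^{m_i+te}(f(x))\bigr)-te .
\]
By Lemmas~\ref{lem:cont} and~\ref{lem:band}, $Q_i$ is smooth in $(t,x)$ and real analytic in $t\in\R$. We have $Q_i(0,x)=x$, and Lemma~\ref{lem:sphere} gives
\begin{equation}\label{eq:Q}
|Q_i(t,x)-m_i|=|x-m_i|,\qquad\det D_xQ_i(t,x)=1 .
\end{equation}
It suffices to show that $Q_i(t,x)=x$ for all $i,t,x$. Suppose not. By analyticity there is a smallest $k\ge1$ for which the fields $\xi_i=\partial_t^kQ_i(0,\cdot)/k!$ are not all zero. Then
\[
Q_i(t,x)=x+t^k\xi_i(x)+O(t^{k+1}),
\]
locally uniformly with all derivatives in $x$. The coefficients of $t^k$ in \eqref{eq:Q}, with the first identity squared, give
\begin{equation}\label{eq:xi}
(x-m_i)\cdot\xi_i=0,\qquad\nabla\cdot\xi_i=0 .
\end{equation}

\emph{(i) A growth bound.} The coefficient of $t^k$ in $T_{m_i}^{m_i+te}(f(x))=f(Q_i(t,x)+te)$ is $w+J_f\xi_i$, where $w=\partial_e^kf/k!$. The field $w$ does not depend on $i$, and it is bounded by Lemma~\ref{lem:band}. The coefficient has the form $v\circ f$ with $v\in V_{m_i}$, and $v$ is a gradient. So there is a smooth $\psi_i$ with
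\begin{equation}\label{eq:psi}
J_f^\top(w+J_f\xi_i)=\nabla\psi_i .
\end{equation}
By \eqref{eq:xi} and the divergence theorem, $\int_{B(m_i,\rho)}\xi_i\cdot\nabla\psi_i=0$ for every $\rho$. With \eqref{eq:psi} and the Cauchy--Schwarz inequality, this gives
\[
\int_{B(m_i,\rho)}|J_f\xi_i|^2\le\int_{B(m_i,\rho)}|w|^2 .
\]
Since $J_f^{-1}$ is bounded, $\int_{B(m_0,\rho)}|\xi_i|^2\le C\rho^n$ for all $\rho\ge1$ and all $i$.

\emph{(ii) Comparison of base points.} Put $Y=\xi_i-\xi_0$ and $M=J_f^\top J_f$. By \eqref{eq:xi} and \eqref{eq:psi},
\[
\nabla\cdot Y=0,\qquad MY=\nabla(\psi_i-\psi_0),\qquad(x-m_0)\cdot Y=(m_i-m_0)\cdot\xi_i .
\]
The matrix field $M$ is uniformly elliptic because $f$ is bi-Lipschitz. By step (i), Lemma~\ref{lem:liouville} applies with the origin at $m_0$, and gives $Y=0$. So all the $\xi_i$ equal $\xi_0$, and the last identity becomes $(m_i-m_0)\cdot\xi_0=0$ for all $i$. The vectors $m_i-m_0$ span $\R^n$, so all the $\xi_i$ vanish. This contradicts the choice of $k$. \qed

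\subsection{Proof of Lemma~\ref{lem:gap}}\label{pf:gap}

\emph{(i) The constant fields lie in $V_0$.} Let $u(h)=\E f(h+Z)$ be the mean of $\mu_h$. We have
\begin{equation}\label{eq:varbound}
\|T_h-u(h)\|^2\le\|T_h-f(h)\|^2=\E|f(h+Z)-f(h)|^2\le nL^2 .
\end{equation}
Given $c\in\R^n$, put $h_k=f^{-1}(kc)$. By \eqref{eq:varbound}, $g_{h_k}/k\to c$ in $L^2(\mu_0)$. As $V_0$ is finite-dimensional, it contains the constant field $c$. Hence $V_0=\R^n\oplus V^\circ$, where $V^\circ$ is spanned by the centered fields $g_h-u(h)+u(0)$. By hypothesis, $\dim V^\circ\le1$.

\emph{(ii) The space $V^\circ$ is zero.} Suppose that it is spanned by a unit vector $w$. Then
\[
T_h-u(h)=w_0+b(h)w ,
\]
where $w_0$ is a fixed centered field orthogonal to $w$. The real function $b$ is continuous and nonconstant, and it is bounded by \eqref{eq:varbound}. Choose $e\in\R^n$ such that $\beta(t)=b(te)$ is nonconstant. The total variance of $\mu_{te}$ is $\|w_0\|^2+\beta(t)^2$. By (F2), $\beta^2$ therefore extends to a nonconstant entire function $\sigma$.

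For $\zeta\in\R^n$, put
\[
\Gamma_\zeta(s)=\int e^{i\zeta\cdot(w_0+sw)}d\mu_0,\qquad H(s)=\Gamma_\zeta(s)\Gamma_{-\zeta}(s).
\]
By (F1), $H$ is entire, and $0\le H\le1$ on $\R$. For real $s$, $H(s)$ is the value at $\zeta$ of the characteristic function of a difference of two independent copies of $w_0+sw$. This difference has second moment $2\|w_0\|^2+2s^2$, which depends on $s$. So we can fix $\zeta$ for which $H$ is nonconstant. The mean $u(te)$ cancels in the product, so for real $t$,
\[
H(\beta(t))=\int e^{i\zeta\cdot y}d\mu_{te}\int e^{-i\zeta\cdot y}d\mu_{te}=:\Phi(t).
\]
By (F2), $\Phi$ is entire of order at most two.

Write $H(s)=H_0(s^2)+sH_1(s^2)$, with $H_0,H_1$ entire. If $H_1\equiv0$, then $\Phi=H_0\circ\sigma$. Otherwise $(\Phi-H_0\circ\sigma)/(H_1\circ\sigma)$ is a meromorphic extension of $\beta$. Its square is $\sigma$, so it is entire, and $\Phi=H\circ\beta$.

In both cases $\Phi$ is a composition of two nonconstant entire functions. The inner one is bounded on $\R$, so it is not a polynomial. The outer one is bounded on $[0,\infty)$, so its order is at least $1/2$ by the Phragm\'en--Lindel\"of principle. This contradicts Theorem~\ref{thm:polya}.

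\emph{(iii) Conclusion.} We now have $T_h=\id+u(h)-u(0)$. Lemma~\ref{lem:sphere} at $z=0$ gives $T_h(f(0))=f(h)$. So $f-u=f-f*\gamma$ is constant. The multiplier $1-e^{-|\zeta|^2/2}$ vanishes only at $\zeta=0$, so the Fourier transform of $f$ is supported at the origin. Thus $f$ is a polynomial, and being Lipschitz it is affine. \qed

\section{Additional results}\label{app:add}

The first statement is a weak form of the Ax--Schanuel theorem.

\begin{theorem}[\cite{Ax}]\label{thm:ax}
Let $\phi_1,\dots,\phi_k\in\C[[h_1,\dots,h_n]]$ have zero constant term and be linearly independent over $\mathbb Q$. Then the field $\C(\phi_1,\dots,\phi_k,e^{\phi_1},\dots,e^{\phi_k})$ has transcendence degree at least $k$ over $\C$.
\end{theorem}

\begin{theorem}[\cite{Po}]\label{thm:polya}
Let $A$ and $B$ be nonconstant entire functions of one variable. If $A\circ B$ has finite order, then $B$ is a polynomial or $A$ has order zero.
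\end{theorem}

\begin{lemma}\label{lem:liouville}
Let $M$ be a smooth field of symmetric matrices on $\R^n$, with $\lambda I\le M\le\Lambda I$ and $\lambda>0$. Let $Y$ be a smooth vector field with $\nabla\cdot Y=0$ and $MY=\nabla\psi$. If
\[
\int_{B_\rho}\bigl(|Y|^2+|x\cdot Y|^2\bigr)dx\le C\rho^n\qquad\text{for all }\rho\ge1,
\]
then $Y=0$.
\end{lemma}
\begin{proof}
For $\rho\ge1$, put $D(\rho)=\rho^{2-n}\int_{B_\rho}|\nabla\psi|^2$, so that $D(\rho)\le C\rho^2$. Let $\psi_\rho$ be the mean of $\psi$ over $B_\rho$. Testing $\nabla\cdot Y=0$ against $(4\rho^2-|x|^2)(\psi-\psi_{2\rho})$ on $B_{2\rho}$ gives
\[
\int_{B_{2\rho}}(4\rho^2-|x|^2)\,\nabla\psi\cdot M^{-1}\nabla\psi
=2\int_{B_{2\rho}}(\psi-\psi_{2\rho})\,x\cdot Y .
\]
The left side is at least $3\Lambda^{-1}\rho^nD(\rho)$. By the Cauchy--Schwarz and Poincar\'e inequalities, the right side is at most $C\rho^nD(2\rho)^{1/2}$. Hence $D(\rho)\le C_1D(2\rho)^{1/2}$ for some $C_1\ge1$. Iterating $j$ times gives
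\[
D(\rho)\le C_1^2\,(C4^j\rho^2)^{2^{-j}} .
\]
Letting $j\to\infty$ shows that $D\le C_1^2$. By the Poincar\'e inequality, $\fint_{B_\rho}|\psi-\psi_\rho|^2$ is bounded for $\rho\ge1$.

The function $\psi$ solves the uniformly elliptic equation $\nabla\cdot(M^{-1}\nabla\psi)=0$. The De Giorgi--Nash estimate \cite[Theorem 8.24]{GT}, rescaled, gives $\alpha>0$ and $C$, independent of $\rho$, such that
\[
|\psi(x)-\psi(0)|\le C\Bigl(\frac{|x|}{\rho}\Bigr)^{\alpha}\Bigl(\fint_{B_\rho}|\psi-\psi_\rho|^2\Bigr)^{1/2}\qquad\text{for }|x|\le\rho/2 .
\]
Letting $\rho\to\infty$ shows that $\psi$ is constant, so $Y=0$.
\end{proof}

\end{document}
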